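# On the Generalization Ability of Online Algorithms *Without* Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that low regret alone implies fast generalization with high probability. We give a black-box conversion for an arbitrary bounded loss and an arbitrary, possibly improper, online algorithm. If the regret stays below $b$ for $m$ rounds, where $b$ is at least the range of the loss, the conversion uses $O(m\ln(1/\delta))$ examples to select an iterate whose excess risk is $O(b/m)$ with probability $1-\delta$. It needs no convexity, exp-concavity or variance condition, and no access to the comparison class. The bound is optimal up to an absolute constant for regret rates from constant to square root. As corollaries, we obtain a conversion for every online forecaster under multiclass log loss, and a high probability bound for misspecified density estimation in terms of the Shtarkov integral.

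## 1 Introduction

Many learning problems admit online algorithms whose regret is far below $\sqrt T$. Examples include prediction with expert advice, logistic regression and sequential probability assignment. The best algorithms for these problems are often *improper*: their predictions lie outside the class with which they compete.

In round $t$, an online algorithm chooses a predictor $\mathbf w_t$, sees an example $Z_t$ and pays $f(\mathbf w_t;Z_t)$. Its regret against a class $S$ is

$$\mathrm{Reg}_T=\sum_{t=1}^T f(\mathbf w_t;Z_t)-\inf_{\mathbf w\in S}\sum_{t=1}^T f(\mathbf w;Z_t).$$

When the examples are i.i.d., we want a single predictor $\widehat{\mathbf w}$ with small excess risk

$$F(\widehat{\mathbf w})-\inf_{\mathbf w\in S}F(\mathbf w),\qquad F(\mathbf w):=\mathbb E[f(\mathbf w;Z)].$$

A randomly chosen iterate has expected excess risk at most $\mathbb E[\mathrm{Reg}_T]/T$. The general high probability conversion of Cesa-Bianchi et al. [2004] adds a term of order $1/\sqrt T$, which erases the benefit of small regret. Kakade and Tewari [2008] removed this term for Lipschitz, strongly convex losses and algorithms that play in a convex class $S$.

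There is reason to suspect that some such assumption is needed. An improper predictor can have negative excess risk, so a small expectation can conceal large deviations. Audibert [2007] showed that this happens for exponential weights with two experts. Its regret is constant, yet its averaged iterate has deviations of order $1/\sqrt T$.

We show that no such assumption is needed. Suppose that losses lie in $[0,B]$ and that $\mathrm{Reg}_t\le\rho(t)$ for all $t$, with $\rho$ nondecreasing. From $T$ examples, our conversion finds an iterate such that, with probability at least $1-\delta$,

$$F(\widehat{\mathbf w})-\inf_{\mathbf w\in S}F(\mathbf w)=O\!\left(\frac{\rho(m)+B}{m}\right),\qquad m\asymp\frac{T}{\ln(1/\delta)}.$$

The hidden constants are absolute. Thus every logarithmic regret algorithm, for every bounded loss, yields excess risk $O(\ln T\,\ln(1/\delta)/T)$. The conversion only runs the algorithm on stretches of the sample and evaluates losses, so it preserves polynomial running time.

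The main theorem assumes less than this. The regret need only be small against one fixed comparator, on i.i.d. data, with probability $9/10$. The comparator's losses may be unbounded. For bounded comparators, a second version adapts to an unknown, comparator-dependent regret.

Earlier fast conversions rely on additional structure. Littlestone [1989] and Cesa-Bianchi and Gentile [2008] use small cumulative loss. Zhang [2005], Kakade and Tewari [2008] and Mehta [2017] bound the variance of the excess loss by its mean, which is impossible when the mean is negative. Wintenberger [2017] and van der Hoeven et al. [2022] design particular algorithms whose second-order guarantees cancel the variance.

The closest work is that of van der Hoeven et al. [2023], who treat improper learners for bounded exp-concave losses. They require low regret on a modified, shifted loss, so a regret bound for the original problem is not their hypothesis. Foster et al. [2018, Theorem 5] stated a black-box conversion for multiclass log loss, but Mourtada and Gaïffas [2022] observed that its proof fails for improper learners. Corollary 8 below establishes such a conversion.

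Where the curvature-based bounds apply, they can be sharper than ours, since regret and $\ln(1/\delta)$ enter them additively. Theorem 5 shows that regret alone cannot give an additive bound. Our absolute constants are large, and we have not tried to optimize them.

The proof rests on two observations. First, a process that rarely rises above $b$ cannot have large variance unless it has negative drift. Hence some iterate has a variance that is paid for by its excess risk (Lemma 1). Second, until the algorithm pulls well ahead of the comparator, its own cumulative loss is a proxy for the comparator's. This lets us estimate the variance without knowing the comparator (Lemma 2). If the algorithm pulls ahead early, the estimate is coarse, but Lemma 1 then gives a gain that covers the error.

Several supporting devices are borrowed. Validation of iterates goes back to Littlestone [1989], independent repetition to Schapire [1990], and variance penalties to Maurer and Pontil [2009]. The inequality in Lemma 1 is related to stochastic mixability [van Erven et al., 2015]. Our randomized union bound is in the spirit of Blanchard and Fleuret [2007], and the adaptive version follows the method of Lepski [1990].

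## 2 Setting

Let $W$ be any set of predictors and let $f:W\times\mathcal Z\to[0,\infty]$ be a loss. The examples $Z,Z_1,Z_2,\dots$ are i.i.d. We assume measurability throughout. An online algorithm computes $\mathbf w_t$ from $Z_1,\dots,Z_{t-1}$ and possibly an independent random seed.

Fix a comparator $\mathbf w^\star\in W$ with finite risk and a horizon $m$ that is a power of two. Write $g(z):=f(\mathbf w^\star;z)$ and

$$D_t:=\sum_{s=1}^t\big(f(\mathbf w_s;Z_s)-g(Z_s)\big).$$

**Assumption PEAK.** *(Bounded peak regret.)* There are numbers $b\ge B>0$ such that:

1. Every predictor produced by the algorithm has all its losses in $[0,B]$.
2. $\mathrm{Prob}\left(\max_{t\le m}D_t\le b\right)\ge 9/10$.

If $\mathbf w^\star\in S$, then $D_t\le\mathrm{Reg}_t$. So any regret bound valid at all times up to $m$ implies part 2.

The following quantities appear only in the analysis. Define the truncated excess loss and its moments by

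$$x_{\mathbf w}(z):=f(\mathbf w;z)-\min\{g(z),200b\},$$

$$\mu(\mathbf w):=\mathbb E[x_{\mathbf w}(Z)],\qquad v(\mathbf w):=\mathbb E[x_{\mathbf w}(Z)^2],\qquad V(\mathbf w):=\mathrm{Var}\,x_{\mathbf w}(Z).$$

Note that $F(\mathbf w)-F(\mathbf w^\star)\le\mu(\mathbf w)$.

We say that the algorithm *pulls ahead* if

$$\mathrm{Prob}\Big(\min_{s\le t}D_s\le-100b\Big)\ge 1/5$$

for some $t\le m$. In that case let $\ell$ be the least such $t$. Otherwise let $\ell=m$. In both cases, assumption PEAK gives

$$\mathrm{Prob}\big(|D_t|\le100b\big)\ge0.7\qquad\text{for all }t<\ell.\tag{1}$$

## 3 A General Online to Batch Conversion

Fix $\delta\in(0,1/2]$, and put $K=\lceil50\ln(60/\delta)\rceil$ and $n=Km$. The conversion takes $b$ as a parameter and uses $2n$ examples. Every run of the online algorithm starts afresh, with an independent seed.

1. **Candidates.** Cut the first $n$ examples into $K$ blocks of length $m$, and run the algorithm on each. The $n$ iterates, counted with multiplicity, are the *candidates*. Give each candidate $\mathbf w$ an independent number $N_{\mathbf w}$, uniform on $[0,b]$.

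2. **Tracking.** The other $n$ examples form the validation sample. For each scale $t\in\{1,2,4,\dots,m\}$, cut it into $n/t$ blocks of length $t$. Run the algorithm for $t$ rounds on each block $I$, and record its total loss $A(I)$. A predictor $\mathbf w$ *passes at scale $t$* if at least half of these blocks satisfy
$$\Big|\sum_{i\in I}f(\mathbf w;Z_i)-A(I)\Big|\le200b.\tag{2}$$
Let $\tau(\mathbf w)$ be the least scale at which $\mathbf w$ fails, or $m$ if it never fails.

3. **Selection.** Let $\widehat F$ denote average loss on the validation sample. Output a candidate $\widehat{\mathbf w}$ minimizing
$$\widehat F(\mathbf w)+\frac{b}{2000\,\tau(\mathbf w)}+N_{\mathbf w}.$$

This takes $n(2+\log_2m)$ online rounds and $O(n^2)$ further loss evaluations and arithmetic operations. The numbers $N_{\mathbf w}$ let us avoid the factor $\ln n$ of an ordinary union bound.

In the two lemmas below, we suppose that PEAK holds, $m\ge8$ and $F(\mathbf w^\star)\le b$. The first lemma replaces the variance bound that is usually derived from curvature.

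**Lemma 1.** *With probability at least $1/20$, a single run in step 1 contains a candidate $\mathbf w$ with*

$$\mu(\mathbf w)+\frac{v(\mathbf w)}{500b}+2N_{\mathbf w}\le\frac{8b}{m}-\frac b\ell.\tag{3}$$

The second relates the variance to the observable quantity $\tau$.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that the following hold for every fixed $\mathbf w$ with losses in $[0,B]$.*

*(a) With probability at least $1-2e^{-K/50}$,*
$$\frac1{\tau(\mathbf w)}\le\frac1\ell+\frac{v(\mathbf w)}{b^2}+\frac{|\mu(\mathbf w)|}{b}.$$

*(b) For each $a\ge0$, with probability at least $1-e^{-(K+na)/50}$,*
$$\frac{V(\mathbf w)}{b^2}\le C_1\Big(\frac1{\tau(\mathbf w)}+\frac1\ell+a\Big).$$

The negative term $-b/\ell$ in (3) absorbs the terms $1/\ell$ in Lemma 2. This leads to the main theorem.

**Theorem 3.** *There are absolute constants $C,\eta>0$ such that, under assumption PEAK, with probability at least $1-\delta$,*

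$$F(\widehat{\mathbf w})-F(\mathbf w^\star)\le\frac{Cb}{m}.$$

*If the losses of $\mathbf w^\star$ also lie in $[0,B]$, then $\eta V(\widehat{\mathbf w})/b$ may be added to the left side.*

The parameter $b$ can be removed at the price of a logarithmic factor in the failure probability. Let $W_B$ be the set of predictors with losses in $[0,B]$. For an algorithm playing in $W_B$, let $b(\mathbf w)$ be the least $b\ge B$ for which PEAK holds with $\mathbf w^\star=\mathbf w$.

**Theorem 4.** *There are an absolute constant $C'$ and a conversion that is given only $B,m,\delta$ and $3n$ examples, with the following guarantee. For every online algorithm playing in $W_B$, it outputs an iterate satisfying, with probability at least $1-2\delta\log_2(2m)$,*

$$F(\widehat{\mathbf w})\le\inf_{\mathbf w\in W_B}\Big\{F(\mathbf w)+\frac{C'b(\mathbf w)}{m}\Big\}.$$

Finally, the loss of a factor $\ln(1/\delta)$ in the horizon is unavoidable, even for learners that are not conversions.

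**Theorem 5.** *Let $\rho>0$ be nondecreasing, with $\rho(t)/\sqrt t$ nonincreasing. Let $\delta<1/8$, $T\ge1$ and $M=\lceil T/\ln(1/\delta)\rceil$, and suppose $\rho(M)\le\sqrt M$. There are a convex loss with values in $[0,1]$ and a two-element class $S$ such that:*

1. *Some online algorithm has $\mathrm{Reg}_t\le\rho(t)$ for every $t$ and every sequence.*
2. *For every batch learner using $T$ examples, there is a distribution under which its excess risk exceeds $\rho(M)/(200M)$ with probability greater than $\delta$.*

Theorems 4 and 5 are proved in the appendix.

### 3.1 Proofs

We divide all losses by $b$. Throughout this subsection, therefore, $b=1$ and the algorithm's losses lie in $[0,1]$.

*Proof of Lemma 1.* Put $\theta=-1/\ell$ if the algorithm pulls ahead, and $\theta=7/m$ otherwise. In both cases $\theta\le8/m-1/\ell$. Call round $t$ *good* if

$$\mu(\mathbf w_t)+v(\mathbf w_t)/500+2N_{\mathbf w_t}\le\theta.$$

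Let $q$ be the probability that the run has a good round. We must show $q\ge1/20$.

Let $\sigma$ be the first $t$ such that round $t$ is good, or $D_t\notin(-100,1]$, or $t=\ell$. Write $\mathbb E_{t-1}$ for expectation given the seed and the examples and numbers $N$ of rounds before $t$. This information determines $\mathbf w_t$ and the event $\{t\le\sigma\}$. Define

$$s_t:=\big(\theta-\mu(\mathbf w_t)-v(\mathbf w_t)/500\big)_+ .$$

Since $\mu(\mathbf w_t)\ge-F(\mathbf w^\star)\ge-1$ and $\theta\le1$, we have $s_t\le2$. So round $t$ is good with conditional probability exactly $s_t/2$. At most one round $t\le\sigma$ is good, and therefore

$$\mathbb E\sum_{t\le\sigma}s_t\le2q.\tag{4}$$

Let $X_t=x_{\mathbf w_t}(Z_t)\in[-200,1]$ and $\widetilde D_t=X_1+\dots+X_t$. Suppose that truncation first occurs at a time $t\le\sigma$, meaning $g(Z_t)>200$. Then $D_t\le\widetilde D_t\le-198$, so $t=\sigma$. Consequently:

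- $\widetilde D_t=D_t\in(-100,1]$ for $t<\sigma$;
- $\widetilde D_\sigma\in[-300,2]$;
- $D_\sigma\le-100$ implies $\widetilde D_\sigma\le-100$.

Consider the potential $\varphi(y)=y+y^2/400$. It is at most $2.01$ on $[-300,2]$ and at most $-75$ on $[-300,-100]$. Its increments are

$$\varphi(\widetilde D_t)-\varphi(\widetilde D_{t-1})=\omega_tX_t+\frac{X_t^2}{400},\qquad\omega_t:=1+\frac{\widetilde D_{t-1}}{200}.$$

For $t\le\sigma$ we have $\omega_t\in[1/2,5/4]$, and so

$$\mathbb E_{t-1}\big[\varphi(\widetilde D_t)-\varphi(\widetilde D_{t-1})\big]\ge\omega_t\Big(\mu(\mathbf w_t)+\frac{v(\mathbf w_t)}{500}\Big)\ge\omega_t\theta-\frac54s_t.$$

Summing up to the bounded stopping time $\sigma$ and using (4), we get

$$\mathbb E\,\varphi(\widetilde D_\sigma)\ge\theta\,\mathbb E\sum_{t\le\sigma}\omega_t-2.5q.\tag{5}$$

Suppose that the algorithm pulls ahead. With probability at least $0.2-0.1-q$, the process $D_t$ reaches $(-\infty,-100]$ by time $\ell$, never exceeds $1$, and no round is good. On this event $\varphi(\widetilde D_\sigma)\le-75$. Since $\theta=-1/\ell$ and $\sigma\le\ell$, inequality (5) gives

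$$2.01-75(0.1-q)\ge-1.25-2.5q.$$

Hence $q\ge4.24/77.5>1/20$.

Suppose that it does not pull ahead. With probability at least $0.7-q$, the process stays in $(-100,1]$ and no round is good. On this event $\sigma=m$. Since $\theta=7/m$, inequality (5) gives

$$2.01\ge3.5(0.7-q)-2.5q.$$

Hence $q\ge0.44/6>1/20$. $\square$

The proof of Lemma 2 uses a classical anticoncentration inequality.

**Lemma 6** (Esseen [1968]). *There is an absolute constant $A_0\ge1$ such that, for i.i.d. real random variables $Y_1,Y_2,\dots$ and any closed interval $J$ of length $r>0$,*

$$\mathrm{Prob}(Y_1+\dots+Y_t\in J)\le\frac{A_0\,r}{\sqrt{t\,\mathbb E\min\{(Y_1-Y_2)^2,r^2\}}}.$$

*Proof of Lemma 2.* We drop $\mathbf w$ from the notation. Let $y(z)=f(\mathbf w;z)-g(z)$ be the untruncated excess loss. For a block $I$ of length $t<\ell$, put $Y=\sum_{i\in I}y(Z_i)$. The difference in (2) equals $Y-D$, where $D$ has the law of $D_t$. By (1),

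$$\mathrm{Prob}(|Y|\le100)-0.3\;\le\;\mathrm{Prob}\big(I\text{ satisfies (2)}\big)\;\le\;\mathrm{Prob}(|Y|\le300)+0.3.\tag{6}$$

At a fixed scale, these events are independent across the $n/t$ blocks.

(a) Let $t<\ell$ be a scale with $t(v+|\mu|)\le1$. Since $g(z)>200$ implies $|x(z)|\ge199$, truncation occurs in $I$ with probability at most $tv/199^2$. Also,

$$\mathbb E\Big(\sum_{i\in I}x(Z_i)\Big)^2\le tv+t^2\mu^2\le1.$$

Hence $\mathrm{Prob}(|Y|>100)\le199^{-2}+100^{-2}<0.1$. By (6), each block satisfies (2) with probability at least $0.6$. By Hoeffding's inequality, $\mathbf w$ fails at scale $t$ with probability at most $e^{-n/(50t)}$.

The sum of these probabilities over all such scales is at most $\sum_{j\ge0}e^{-2^jK/50}\le2e^{-K/50}$. If $\mathbf w$ passes at all of them, then $\tau\ge\ell$ or $\tau(v+|\mu|)>1$. Either case gives (a).

(b) Let $Z'$ be an independent copy of $Z$, and let $G=\{g(Z')\le2\}$. Markov's inequality gives $\mathrm{Prob}(G)\ge1/2$. On $G$ we have $y(Z')\in[-2,1]$. Moreover, either $x(Z)=y(Z)$ or $y(Z)<x(Z)\le-199$. So on $G$,

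$$|x(Z)-y(Z')|\le\min\{|y(Z)-y(Z')|,\,600\}.$$

Since $V\le\mathbb E(x(Z)-u)^2$ for every real $u$, conditioning on $Z'$ gives

$$\frac V2\le\mathbb E\big[(x(Z)-y(Z'))^2\,\mathbf 1_G\big]\le\mathbb E\min\{(y(Z)-y(Z'))^2,\,600^2\}.$$

By Lemma 6, $\mathrm{Prob}(|Y|\le300)\le0.1$ whenever $tV\ge C_0:=2(6000A_0)^2$.

Put $C_1=2C_0$. We may assume $V>C_1(1/\ell+a)$, since otherwise (b) is immediate. Let $t$ be the least power of two with $tV\ge C_0$. As $V\le200^2<C_0$, we have $t\ge2$, and minimality gives $tV\le C_1$. Hence $1/t>1/\ell+a$. In particular, $t<\ell$ and $n/t\ge K+na$.

By (6), each block at this scale satisfies (2) with probability at most $0.4$. By Hoeffding's inequality, $\mathbf w$ passes with probability at most $e^{-(K+na)/50}$. If it fails, then $\tau\le t$ and $V\le C_1/\tau$. $\square$

*Proof of Theorem 3.* If $m<8$, both claims are trivial for $C\ge8$ and $\eta\le1$. If $F(\mathbf w^\star)>1$, the first claim is trivial and the second does not apply. So we may use Lemmas 1 and 2. Set

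$$c=\frac1{2000},\qquad\eta=\frac{c}{2C_1},\qquad\gamma=1+\ln\frac2\eta.$$

Let $\widehat\mu(\mathbf w)$ be the validation average of $x_{\mathbf w}$. It differs from $\widehat F(\mathbf w)$ by a quantity that does not depend on $\mathbf w$. Therefore $\widehat{\mathbf w}$ minimizes

$$Q(\mathbf w):=\widehat\mu(\mathbf w)+\frac c{\tau(\mathbf w)}+N_{\mathbf w}.$$

For a fixed candidate, $\eta|x_{\mathbf w}-\mu(\mathbf w)|\le201\eta\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ and Chernoff's method give, for either sign and every $s\ge0$,

$$\mathrm{Prob}\Big(\pm\big(\widehat\mu(\mathbf w)-\mu(\mathbf w)\big)>\eta V(\mathbf w)+s\Big)\le e^{-\eta ns}.\tag{7}$$

We use five events. For the last four, we condition on step 1, which is independent of step 2, and then take expectations.

1. Some candidate satisfies (3). Call the first one $\mathbf w^\circ$. By Lemma 1 and independence of the runs, this fails with probability at most $e^{-K/20}$.

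2. The inequality of Lemma 2(a) holds for $\mathbf w^\circ$. This fails with probability at most $2e^{-K/50}$.

3. $\widehat\mu(\mathbf w^\circ)\le\mu(\mathbf w^\circ)+\eta v(\mathbf w^\circ)+1/(\eta m)$. By (7), this fails with probability at most $e^{-K}$.

4. Every candidate satisfies the inequality of Lemma 2(b) with $a=N_{\mathbf w}$. With $N$ uniform on $[0,1]$, this fails with probability at most
$$ne^{-K/50}\,\mathbb E e^{-nN/50}\le50e^{-K/50}.$$

5. Every candidate satisfies $\mu(\mathbf w)\le\widehat\mu(\mathbf w)+\eta V(\mathbf w)+N_{\mathbf w}/2+\gamma/(\eta m)$. By (7), this fails with probability at most
$$ne^{-\gamma K}\,\mathbb Ee^{-\eta nN/2}\le(2/\eta)e^{-\gamma K}\le e^{-K}.$$

All five hold with probability at least $1-55e^{-K/50}\ge1-\delta$. Assume that they do. By events 5 and 4,

$$\begin{aligned}
\mu(\widehat{\mathbf w})+\eta V(\widehat{\mathbf w})
&\le\widehat\mu(\widehat{\mathbf w})+c\Big(\frac1{\tau(\widehat{\mathbf w})}+\frac1\ell+N_{\widehat{\mathbf w}}\Big)+\frac{N_{\widehat{\mathbf w}}}2+\frac\gamma{\eta m}\\
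&\le Q(\widehat{\mathbf w})+\frac c\ell+\frac\gamma{\eta m}\\
&\le Q(\mathbf w^\circ)+\frac c\ell+\frac\gamma{\eta m}.
\end{aligned}\tag{8}$$

Write $\mu,v,N$ for the quantities of $\mathbf w^\circ$, and let $h=1/\ell+v/500+2N$. By events 2 and 3, and because $c+\eta\le2c=1/1000$,

$$Q(\mathbf w^\circ)+\frac c\ell\le\mu+c|\mu|+(c+\eta)v+\frac{2c}\ell+N+\frac1{\eta m}\le\mu+c|\mu|+\frac h2+\frac1{\eta m}.$$

Inequality (3) says that $\mu\le8/m-h$. Since $u\mapsto u+c|u|$ is increasing,

$$\mu+c|\mu|\le(1+c)\frac8m-(1-c)h\le\frac9m-\frac h2.$$

Substituting into (8), we obtain

$$\mu(\widehat{\mathbf w})+\eta V(\widehat{\mathbf w})\le\Big(9+\frac{1+\gamma}{\eta}\Big)\frac1m.$$

Both claims follow, since $F(\widehat{\mathbf w})-F(\mathbf w^\star)\le\mu(\widehat{\mathbf w})$. $\square$

## 4 Applications

Given $T\ge2K$ examples, let $m$ be the largest power of two with $2Km\le T$. Then $1/m=O(\ln(1/\delta)/T)$.

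The conversion does not depend on $\mathbf w^\star$. If PEAK holds with the same $b$ for every member of a class, Theorem 3 therefore holds with the infimum of the risk over that class. To see this, take comparators whose risks decrease to the infimum and pass to the limit of the resulting decreasing events.

### 4.1 Online to Batch Conversion for an Arbitrary Bounded Loss

**Corollary 7.** *Let $f$ take values in $[0,B]$. Suppose that an online algorithm has regret at most $\rho(m)$ against $S$ on every sequence of length at most $m$. Then the conversion with $b=\max\{\rho(m),B\}$ outputs an iterate satisfying, with probability at least $1-\delta$,*

$$F(\widehat{\mathbf w})-\inf_{\mathbf w\in S}F(\mathbf w)\le\frac{C\max\{\rho(m),B\}}{m}=O\!\left(\frac{(\rho(m)+B)\ln(1/\delta)}{T}\right).$$

*Proof.* Assumption PEAK holds for every $\mathbf w^\star\in S$. $\square$

For $B=1$ and the regret bounds $\rho\ge1$ covered by Theorem 5, this is optimal up to an absolute constant, because $m\le M=O(m)$.

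The corollary also covers randomized algorithms whose regret on each fixed sequence is bounded only in expectation. Regard the law of $\mathbf w_t$ given the past examples as the predictor, and its expected loss as the loss. The output is then a randomized predictor. For convex losses it can be replaced by its mean.

### 4.2 High Probability Bounds for Log Loss

First let $z=(x,y)$, where the label $y$ takes $k$ values. A predictor is a conditional distribution $p(y\mid x)$, and its loss is $-\ln p(y\mid x)$. The class $S$ is arbitrary, and its members may assign arbitrarily small probabilities.

**Corollary 8.** *Suppose that a forecaster has regret at most $\rho(m)\ge0$ against $S$ on every sequence of length at most $m$. Using it as a black box, one obtains $\widehat p$ such that, with probability at least $1-\delta$,*

$$F(\widehat p)-\inf_{p\in S}F(p)=O\!\left(\frac{(\rho(m)+\ln(kT))\ln(1/\delta)}{T}\right).$$

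*Proof.* Replace each forecast $p_t$ by $(mp_t+1/k)/(m+1)$. The new losses lie in $[0,\ln(k(m+1))]$, and the regret increases by at most $m\ln(1+1/m)\le1$. Apply Theorem 3 with $b=\rho(m)+1+\ln(k(m+1))$. The comparators need no modification, since the theorem allows their losses to be unbounded. $\square$

For example, consider binary logistic regression in $\mathbb R^d$ with features of norm at most $1$ and comparators of norm at most $r$. The efficient improper algorithm of Jézéquel et al. [2020] has regret $O(d(1+r)\ln(2+rt))$ after $t$ rounds. Corollary 8 turns it into a polynomial time learner with excess risk

$$O\!\left(\frac{d(1+r)\ln((2+r)T)\,\ln(1/\delta)}{T}\right)$$

with probability $1-\delta$, whether or not the logistic model is correct.

Next let $\mathcal P$ be any family of probability densities with respect to a $\sigma$-finite measure. Its Shtarkov integrals are

$$\mathcal S_t:=\int\sup_{p\in\mathcal P}\prod_{i=1}^tp(z_i)\,dz_1\cdots dz_t.$$

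**Corollary 9.** *If $\mathcal S_m<\infty$, there is an estimator $\widehat p$ such that, for every data distribution $P$, with probability at least $1-\delta$,*

$$\mathrm{KL}(P\|\widehat p)\le\inf_{p\in\mathcal P}\mathrm{KL}(P\|p)+O\!\left(\frac{\ln(T\mathcal S_m)\ln(1/\delta)}{T}\right).$$

*Proof.* We may assume that the infimum is finite. Let $E(z)=\sup_{p\in\mathcal P}p(z)$ and

$$H(z_1,\dots,z_t):=\int\sup_{p\in\mathcal P}\prod_{i=1}^mp(z_i)\,dz_{t+1}\cdots dz_m.$$

Both are almost surely positive and finite on the data. The forecaster of Shtarkov [1987] predicts

$$q_t(z)=\frac{H(Z_1,\dots,Z_{t-1},z)}{H(Z_1,\dots,Z_{t-1})}.$$

An integral of a supremum is at least the supremum of the integrals. Hence $H(z_1,\dots,z_t)\ge\sup_p\prod_{i\le t}p(z_i)$, and telescoping bounds the regret by $\ln\mathcal S_m$ at every $t\le m$. The same fact, applied to the variable $z_t$, gives

$$H(z_1,\dots,z_{t-1},z)\le E(z)\int\sup_p\prod_{i\ne t}p(z_i)\,dz_{t+1}\cdots dz_m\le E(z)\,H(z_1,\dots,z_{t-1}).$$

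So $q_t\le E$. Similarly, $1\le\mathcal S_1\le\mathcal S_m$.

Use the loss $f(p;z)=\ln(E(z)/p(z))$. It is nonnegative on $\mathcal P$, and its risk differences are differences of KL divergences. The forecasts $(mq_t+E/\mathcal S_1)/(m+1)$ have losses in $[0,\ln((m+1)\mathcal S_1)]$ and regret at most $1+\ln\mathcal S_m$. Apply Theorem 3 with $b=1+\ln((m+1)\mathcal S_m)$. $\square$

## Appendix

*Proof of Theorem 4.* Let $J=\log_2m$. For $0\le j\le J$, put

$$b_j=2^jB,\qquad\varepsilon_j=\Big(C+\frac{36}\eta\Big)\frac{b_j}m.$$

Apply the conversion of Theorem 3 to the first $2n$ examples with each parameter $b_j$, and call the outputs $\mathbf u_j$. On the remaining $n$ examples, compute the sample mean $\widehat\Delta_{ji}$ and sample standard deviation $\widehat\sigma_{ji}$ of $f(\mathbf u_j;Z)-f(\mathbf u_i;Z)$. Define

$$U_{ji}=\widehat\Delta_{ji}+\frac{2\widehat\sigma_{ji}}{\sqrt m}+\frac{8B}m.$$

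Start with $i=J$. For $j=J-1,\dots,0$ in turn, replace $i$ by $j$ if $U_{ji}\le4\varepsilon_j$. Output the final $\mathbf u_i$.

Fix $\mathbf w^\star\in W_B$, and let $j^\star$ be the least $j$ with $b_j\ge b(\mathbf w^\star)$. It exists because $D_t\le mB$, and it satisfies $b_{j^\star}\le2b(\mathbf w^\star)$. Write

$$\mu_j=F(\mathbf u_j)-F(\mathbf w^\star),\qquad V_j=\mathrm{Var}\big(f(\mathbf u_j;Z)-g(Z)\big),\qquad s_j=4\sqrt{V_j/m}.$$

We have $3s_j\le\eta V_j/b_j+36b_j/(\eta m)$. So by Theorem 3, with probability at least $1-(J+1)\delta$,

$$\mu_j+3s_j\le\varepsilon_j\qquad\text{for all }j\ge j^\star.\tag{9}$$

Consider $n=Km$ i.i.d. variables in $[-B,B]$ with mean $\Delta$ and standard deviation $\sigma$. Bernstein's inequality and Maurer and Pontil [2009, Theorem 10] give, with probability at least $1-4e^{-K}$,

$$|\widehat\Delta-\Delta|\le\sigma\sqrt{\frac2m}+\frac{2B}m,\qquad|\widehat\sigma-\sigma|\le2B\sqrt{\frac{2K}{n-1}}\le\frac{4B}{\sqrt m}.$$

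For the pair $(j,i)$ we have $\sigma\le\sqrt{V_j}+\sqrt{V_i}$. Hence, with probability at least $1-4(J+1)^2e^{-K}$, all pairs satisfy

$$\mu_j-\mu_i\le U_{ji}\le\mu_j-\mu_i+s_j+s_i+\frac{18B}m.\tag{10}$$

We may assume $(J+1)\delta\le1$. Since $4e^{-K}\le\delta^2$, inequalities (9) and (10) hold together with probability at least $1-2(J+1)\delta$.

We claim that after each step $j\ge j^\star$, either $i=j$ or $\mu_i+s_i\le0$. This holds at the start, which we regard as step $J$. In the inductive step, the only case to check is that $i=j+1$ and $j$ is rejected. Then (9), (10) and $18B/m\le\varepsilon_j$ give

$$4\varepsilon_j<U_{ji}\le2\varepsilon_j-\mu_i+s_i,$$

so $\mu_i-s_i<-2\varepsilon_j$. By (9), also $\mu_i+3s_i\le\varepsilon_{j+1}=2\varepsilon_j$. Adding these two inequalities proves the claim.

After step $j^\star$ we therefore have $\mu_i\le\varepsilon_{j^\star}$. By (10), a later replacement at step $j$ raises the risk by at most $4\varepsilon_j$. The final excess risk is at most

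$$\varepsilon_{j^\star}+4\sum_{j<j^\star}\varepsilon_j\le5\varepsilon_{j^\star}\le10\Big(C+\frac{36}\eta\Big)\frac{b(\mathbf w^\star)}m.$$

The procedure does not depend on $\mathbf w^\star$. Passing to the limit along a minimizing sequence gives the infimum in the theorem. $\square$

*Proof of Theorem 5.* We use the standard two-point method. Put

$$\alpha=\frac{\rho(M)}{33\sqrt M},\qquad\Delta=\frac1{3\sqrt M},\qquad\kappa=\frac\Delta{2\alpha}.$$

Let $\mathcal Z=\{-1,1\}$, $W=[-\alpha,\alpha]$, $S=\{-\alpha,\alpha\}$ and

$$f(w;z)=\tfrac12-wz+\kappa w^2.$$

Since $\alpha\le1/33$ and $\kappa\alpha\le1/6$, this loss lies in $[0,1]$ and is $3$-Lipschitz in $w$. Its second derivative is $2\kappa$, so it is $(2\kappa/9)$-exp-concave.

For the first $M$ rounds, use online gradient descent. Its regret is at most $\frac32GD\sqrt t$ for $G$-Lipschitz convex losses on a set of diameter $D$ [Hazan, 2016, Theorem 3.1]. For $t\le M$, this is

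$$9\alpha\sqrt t\le\rho(M)\sqrt{t/M}\le\rho(t).$$

After round $M$, switch to exponential weights on $S$. Its regret is at most $(\ln2)/\lambda$ for a $\lambda$-exp-concave loss [Cesa-Bianchi and Lugosi, 2006, Section 3.3]. So for $t>M$, the total regret is at most

$$9\alpha\sqrt M+4/\kappa=33\alpha\sqrt M=\rho(M)\le\rho(t).$$

This proves part 1.

For part 2, let $P_\pm$ be the distributions on $\mathcal Z$ with means $\pm\Delta$. Under either one, the best risk in $S$ is

$$\tfrac12-\alpha\Delta+\kappa\alpha^2=\tfrac12-\frac{\rho(M)}{198M}.$$

The risk of $\widehat w$ is at least $1/2$ if $\widehat w\le0$ under $P_+$, or if $\widehat w>0$ under $P_-$. Also,

$$\mathrm{KL}(P_+^T\|P_-^T)=T\Delta\ln\frac{1+\Delta}{1-\Delta}\le3T\Delta^2\le\tfrac13\ln(1/\delta).$$

The Bretagnolle–Huber inequality [Tsybakov, 2009, Lemma 2.6] gives $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Take $E=\{\widehat w\le0\}$. Then one of the two errors has probability at least $\delta^{1/3}/4$, which exceeds $\delta$ because $\delta<1/8$. $\square$
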